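\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\im}{Im}

\title[Observability for the singular Schr\"odinger equation]{Observability from any open set for the Schr\"odinger equation with a subcritical inverse square potential in cubes of dimension $n\ge 3$ and application to controllability and inverse problems}
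\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Schr\"odinger equation, inverse square potential, observability, exact controllability, inverse source problem, lattice points}

\begin{document}

\begin{abstract}
We consider the Schr\"odinger equation with the potential $-\lambda/|x|^2$ in a cube, or a box with commensurable sides, of dimension $n\ge3$. For every $\lambda<(n-2)^2/4$, we prove observability from any nonempty open set in any positive time. The pole may lie inside the box or on its boundary. The result also holds on the torus $\R^n/2\pi\Z^n$ for finitely many subcritical, possibly anisotropic, poles and for subcritical cylindrical singularities of codimension at least three. It yields exact controllability and Lipschitz stability for an inverse source problem. The restriction $n\ge3$ is necessary: in a rectangle containing the pole, observability from one side of the pole fails in every time for almost every $\lambda<0$.
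\end{abstract}
\maketitle

\section{Introduction and main results}
The inverse square potential has the same homogeneity as the Laplacian. Consequently it does not become negligible at high energy: a wave focused on the pole is scattered by an amount independent of its frequency. We study the effect of this scattering on observability.

Let $\Omega\subset\R^n$ be a bounded domain with $0\in\overline\Omega$, and let $T>0$. Consider
\begin{equation}\label{eq}
\begin{cases}
\ii\partial_tu-\Delta u-\dfrac{\lambda}{|x|^2}u=0&\text{in }(0,T)\times\Omega,\\
u=0&\text{on }(0,T)\times\partial\Omega,\\
u(0,\cdot)=u_0&\text{in }\Omega,
\end{cases}
\end{equation}
where $\lambda$ is smaller than the Hardy constant $\lambda_\star=(n-2)^2/4$. The spatial operator is defined by its quadratic form on $\{u\in H^1_0(\Omega):u/|x|\in L^2(\Omega)\}$, which is all of $H_0^1(\Omega)$ when $n\ge3$. The equation is \emph{observable} from $\omega\subset\Omega$ in time $T$ if
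\begin{equation}\label{obs}
\|u_0\|_{L^2}^2\le C\int_0^T\!\!\int_\omega|u(t,x)|^2\,dx\,dt\qquad\text{for all }u_0\in L^2 .
\end{equation}

For regular potentials much is known. Geometric control of all rays is sufficient by the work of Lebeau \cite{Le}. In rectangles and on tori it is not necessary: for the free equation any open set will do, by results of Haraux \cite{Ha}, Jaffard \cite{Ja} and Komornik \cite{Ko}. On two-dimensional tori this was extended to smooth potentials by Burq and Zworski \cite{BZ}, and to $L^2$ potentials by Bourgain, Burq and Zworski \cite{BBZ}. Anantharaman and Maci\`a \cite{AM} treated bounded, almost everywhere continuous potentials in all dimensions, and Bourgain \cite{Bo} treated bounded potentials in dimension three. See \cite{LY} for recent quantitative estimates.

For inverse square potentials, Vancostenoble and Zuazua \cite{VZ} proved observability from the large regions given by the multiplier method, and Cazacu \cite{Ca} did so for a pole on the boundary. Duyckaerts \cite{Du} obtained resolvent estimates for several poles in Euclidean space. The half-line, and radially symmetric thick subsets of $\R^n$, are studied in \cite{XWD,Hank}. Our starting point is the paper of Chorfi \cite{Ch}. Using a transform of Imanuvilov and Yamamoto \cite{IY}, he obtained uniqueness from an arbitrary open set, and deduced approximate controllability and uniqueness for an inverse source problem. These results are qualitative, and they leave open whether \eqref{obs} can hold without a geometric condition on $\omega$. Some restriction on $\Omega$ is needed, since whispering gallery modes rule this out in a ball even for $\lambda=0$. Our first result gives a positive answer in cubes, in the whole subcritical range.

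\begin{theorem}\label{thm:box}
Let $n\ge3$ and $\lambda<\lambda_\star$. Let $\Omega\subset\R^n$ be an open box whose side lengths have rational ratios, with $0\in\overline\Omega$. Then \eqref{obs} holds for every nonempty open set $\omega\subset\Omega$ and every $T>0$.
\end{theorem}

We deduce it from a more general statement on $\T^n=\R^n/2\pi\Z^n$.

\begin{definition}
Let $d\ge3$. A real function $V$ on $\T^d$ is \emph{admissible} if it is continuous outside a nonempty finite set $A$ and, for each $a\in A$,
\[
V(a+y)=\frac{b_a(y/|y|)+o(1)}{|y|^2}\qquad\text{as }y\to0,
\]
where $b_a\in C^\infty(\mathbb S^{d-1};\R)$ and the lowest eigenvalue of $-\Delta_{\mathbb S^{d-1}}+b_a$ is larger than $-(d-2)^2/4$. We allow $b_a=0$.
\end{definition}

Write $\T^n=\T^{d_1}\times\dots\times\T^{d_N}\times\T^{d_0}$, with $d_1,\dots,d_N\ge3$ and $d_0\ge0$, and accordingly $x=(x^1,\dots,x^N,x^0)$. Let
\begin{equation}\label{H}
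H=-\Delta+\sum_{j=1}^NV_j(x^j)+W(x),\qquad V_j\text{ admissible},\quad W\in C(\T^n;\R).
\end{equation}
The eigenvalue condition persists when $b_a$ is replaced by $(1+\varepsilon)b_a$ with $\varepsilon$ small. Hence Hardy's inequality in polar coordinates and a partition of unity give
\begin{equation}\label{coer}
c\|\nabla u\|^2-C\|u\|^2\le\langle Hu,u\rangle\le C\|u\|_{H^1}^2 .
\end{equation}
Thus $H$ is self-adjoint with form domain $H^1(\T^n)$ and has compact resolvent.

\begin{theorem}\label{thm:torus}
Let $H$ be as in \eqref{H}. For every nonempty open set $\omega\subset\T^n$ and every $T>0$, the inequality \eqref{obs} holds for $u(t)=e^{\ii tH}u_0$.
\end{theorem}

The case $N=1$, $d_0=0$ covers multipolar potentials, with no condition on the positions of the poles or on the sum of their strengths. The case $d_0>0$ covers cylindrical potentials. For $N>1$ we obtain several particles in inverse square fields, coupled by a continuous interaction.

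In the plane the conclusion is false, although it is true for $\lambda=0$ and uniqueness from open sets still holds.

\begin{theorem}\label{thm:plane}
Let $\Omega=(a_1,b_1)\times(a_2,b_2)$ contain the origin, and let $\omega=\Omega\cap\{x_1<0\}$. For almost every $\lambda<0$, the inequality \eqref{obs} fails for every $T>0$.
\end{theorem}

Let us explain the difficulty. The usual way to include a rough potential, as in \cite{BBZ}, is to prove that $|V|^{1/2}$ maps free solutions to $L^2_{t,x}$, and then to approximate $V$ by regular potentials. Here scale invariance prevents the approximation, and the bound itself can fail. On $\T^4$, the eigenfunction $\phi=\sum_{|\xi|^2=m}e^{\ii\xi\cdot x}$ with $m$ odd satisfies $\||x|^{-1}\phi\|^2\ge c\|\phi\|^2\sum_{l\mid m}l^{-1}$ by Jacobi's four-square formula, and this sum is unbounded.

We split the weight $|x|^{-2}$ unevenly instead. Free solutions whose frequencies lie in a lattice hyperplane tolerate the weight $|x|^{-3/2+\varepsilon}$, by the divisor bound. Our main estimate, Proposition \ref{prop:main}, shows that every solution of the singular equation tolerates $|x|^{-1/2-\sigma}$ for some $\sigma>0$. The two exponents add up to more than $2$. We can therefore multiply a sequence of asymptotically unobserved solutions by suitable comparison solutions and pass to the limit. The limit is a nonzero local solution of an averaged equation, to which the uniqueness argument of \cite{IY,Ch} applies. The use of resonant subspaces and averaged potentials in this last step follows the strategy of \cite{AM}.

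Section \ref{sec2} contains the estimates for the stationary equation. In Section \ref{sec3} we prove the three theorems and apply them to exact controllability and to an inverse source problem.

\section{Estimates for an elliptic equation with a singular potential}\label{sec2}

\subsection*{Notations}
We write $\|\cdot\|$ for $L^2$ norms and operator norms on $L^2$. Inner products are linear in the first argument, and $D=-\ii\nabla$. For a self-adjoint operator $S$ and $\mu\in\R$, put
\[
\|u\|_{S,\mu}=\|u\|+\|(S-\mu)u\|.
\]
Constants never depend on $\mu$. Let $A_j$ be the set of poles of $V_j$ and $\delta_j(x)=\dist(x^j,A_j)$, so that $|V_j|\le C\delta_j^{-2}$. We drop the index $j$ when there is only one factor.

For $\eta=(\eta^1,\dots,\eta^N,\eta^0)\in\Z^n$, set
\[
H_\eta=-\Delta+\sum_{1\le j\le N,\ \eta^j=0}V_j(x^j).
\]
This operator is again of the form \eqref{H}. Its \emph{product basis} is the orthonormal basis built from eigenfunctions of $-\Delta+V_j$ in the factors $j\ge1$ with $\eta^j=0$, and from plane waves in the other factors. This basis diagonalizes both $H_\eta$ and $\eta\cdot D$.

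For $X\subset\Z^d$, let $P_X$ be the projector onto the frequencies in $X$, and let $\cN(X,s)$ be the largest number of points of $X$ in a closed ball of radius $s$.

\subsection{Frequencies near a hyperplane}
The first two lemmas are standard in the study of toral eigenfunctions; compare \cite{BR}.

\begin{lemma}\label{lem:count}
If $B\subset\T^d$ is a ball of radius $r\le1$, then $\|\one_BP_X\|^2\le Cr^d\cN(X,1/r)$.
\end{lemma}

\begin{proof}
Let $a$ be the center of $B$, let $Z=\{\zeta\in\Z^d:|\zeta|\le1/r\}$, and put $\phi=|Z|^{-1}\sum_{\zeta\in Z}e^{\ii\zeta\cdot(x-a)}$. Then $|\phi|\ge\cos1$ on $B$ and $|Z|\ge cr^{-d}$. Applying the Cauchy--Schwarz inequality to each Fourier coefficient of $\phi P_Xu$ gives $\|\phi P_Xu\|^2\le|Z|^{-1}\cN(X,1/r)\|u\|^2$.
\end{proof}

\begin{lemma}\label{lem:circle}
If $X\subset\Z^d$ lies on a circle, then $\cN(X,s)\le C_{d,\varepsilon}s^\varepsilon$ for all $s\ge1$ and $\varepsilon>0$.
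\end{lemma}

\begin{proof}
We may suppose that a ball of radius $s$ contains three points of $X$. After a translation these are $0,a,b$, with $a,b$ linearly independent. Let $G=|a|^2|b|^2-(a\cdot b)^2$. The center $z$ of the circle lies in the span of $a,b$ and satisfies $2z\cdot a=|a|^2$, $2z\cdot b=|b|^2$. By Cramer's rule, $z'=2Gz\in\Z^d$ and $|z'|\le Cs^5$.

The vector $b'=|a|^2b-(a\cdot b)a$ is orthogonal to $a$, and $|b'|^2=G|a|^2$. A point $\xi\in X$ is determined by the integers $p=(2G\xi-z')\cdot a$ and $q=(2G\xi-z')\cdot b'$, which satisfy
\[
q^2+Gp^2=m,\qquad m:=G|a|^2|z'|^2\le Cs^{16}.
\]
The ring of integers of $\mathbb Q(\sqrt{-G})$ has at most six units, and the number of its ideals of norm $m$ is at most the number of divisors of $m$. The divisor bound completes the proof.
\end{proof}

\begin{lemma}\label{lem:slab}
Let $0<\alpha<1/2$, $\eta\in\Z^n$ and $1\le j\le N$, with $\eta^j\ne0$. If $I$ and $I'$ are intervals of lengths at most $\Lambda\ge1$ and $K\ge1$ respectively, then
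\begin{equation}\label{slab}
\big\|\delta_j^{\alpha-3/2}\,\one_I(H_\eta)\,\one_{I'}(\eta\cdot D)\big\|\le C_\alpha\Lambda^{1/2}K^{(1-\alpha)/2},
\end{equation}
with $C_\alpha$ independent of $\eta$. In particular, if $v\in\Dom H_\eta$ is an eigenfunction of $\eta\cdot D$, then
\begin{equation}\label{plane}
\|\delta_j^{\alpha-3/2}v\|\le C_\alpha\|v\|_{H_\eta,\mu}.
\end{equation}
\end{lemma}

\begin{proof}
Let $d=d_j$ and expand in the product basis of the other factors. On each coefficient, the projector in \eqref{slab} acts as $P_X$, where $X\subset\Z^d$ is defined by requiring $|\xi|^2$ and $\eta^j\cdot\xi$ to lie in translates of $I$ and $I'$. Relabel the coordinates so that $\eta^j_1\ne0$. Fix $\xi_4,\dots,\xi_d$, the integer $|\xi|^2$, and either the integer $\eta^j\cdot\xi$ or $\xi_3$. This confines $\xi$ to a circle or a point. By Lemma \ref{lem:circle},
\[
\cN(X,s)\le C_\alpha s^{d-3+\alpha}\Lambda\min(K,s).
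\]
Lemma \ref{lem:count} and a sum over dyadic $r\le1$ now give
\[
\|\delta_j^{\alpha-3/2}P_X\|^2\le C_\alpha\Lambda\sum_r r^{\alpha}\min(K,1/r)\le C_\alpha\Lambda K^{1-\alpha}.
\]
For \eqref{plane}, decompose $v$ according to $\Lambda\le1+|H_\eta-\mu|<2\Lambda$, with $\Lambda$ dyadic. Each piece has norm at most $\Lambda^{-1}\|v\|_{H_\eta,\mu}$, and \eqref{slab} applies with $K=1$.
\end{proof}

\begin{lemma}\label{lem:mod}
Let $0<\alpha<1/2$, $\eta\in\Z^n$ and $J,K\ge1$. Let $\Pi$ be the joint spectral projector of $H_\eta$ and $\eta\cdot D$ onto the region
\[
|H_\eta-\mu|\ge J\max(K,|\eta\cdot D|).
\]
Then, for $u\in\Dom H$ and with $C_\alpha$ independent of $\eta$,
\[
\|\Pi u\|\le C_\alpha J^{-1/2}K^{-\alpha/2}M,\qquad M:=\|u\|_{H,\mu}+\sum_{j=1}^N\|\delta_j^{-1/2-\alpha}u\|.
\]
\end{lemma}

\begin{proof}
In $H^{-1}(\T^n)$ we have $(H_\eta-\mu)u=(H-\mu)u-Wu-\sum_{\eta^j\ne0}V_ju$. For $K'=2^lK$, $l\ge0$, let $\Pi_l$ be the part of $\Pi$ where $JK'\le|H_\eta-\mu|<2JK'$. There $|\eta\cdot D|<2K'$. The adjoint of \eqref{slab} gives
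\[
\|\Pi_lu\|\le C_\alpha(JK')^{-1}(JK')^{1/2}(K')^{(1-\alpha)/2}M=C_\alpha J^{-1/2}(K')^{-\alpha/2}M .
\]
It remains to sum over $l$.
\end{proof}

\subsection{Non-concentration at the poles}
We use two results on $\R^d$, $d\ge3$. Let $b\in C^\infty(\mathbb S^{d-1};\R)$ satisfy $-\Delta_{\mathbb S^{d-1}}+b>-(d-2)^2/4$, and extend it homogeneously of degree zero. By Burq, Planchon, Stalker and Tahvildar-Zadeh \cite{BPST},
\begin{equation}\label{BPST}
B_b(z):=|y|^{-1}\big(-\Delta+b|y|^{-2}-z\big)^{-1}|y|^{-1}\quad\text{satisfies}\quad\sup_{z\notin\R}\|B_b(z)\|<\infty .
\end{equation}
By Agmon's limiting absorption principle \cite{Ag}, the operator $\langle y\rangle^{-3/4}(-\Delta-z)^{-1}\langle y\rangle^{-3/4}$ is bounded from $L^2$ to $H^1$, uniformly for nonreal $z$ near $1$. Hardy's inequality and duality then give, for such $z$,
\begin{equation}\label{Agmon}
\|\one_{|y|\ge R}B_0(z)\|\le CR^{-1/4},\qquad R\ge1 .
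\end{equation}

The next lemma gains a power of the frequency over local smoothing. The reason is that little of the wave scattered by a pole returns to a pole within a short time.

\begin{lemma}\label{lem:return}
Let $H=-\Delta+V$ on $\T^d$, with $V$ admissible. Put $\theta=1/(2d)$ and $k=\max(1,\mu)^{1/2}$. Then
\[
\|\delta^{-1}u\|\le Ck^{(1-\theta)/2}\|u\|_{H,\mu},\qquad u\in\Dom H .
\]
\end{lemma}

\begin{proof}
For bounded $k$ this follows from \eqref{coer} and Hardy's inequality. Let $k$ be large and $\|u\|_{H,\mu}=1$. Set
\[
L=k^{1-\theta},\quad z=k^2+\ii L,\quad r=L^{-1/2},\quad w=\delta^{-1}\one_{\delta<r},\quad \mathcal R=(-\Delta_{\T^d}-z)^{-1}.
\]
We regard $B=w\mathcal Rw$ as an operator on $L^2(\{\delta<r\})=\bigoplus_{a\in A}L^2(\{|y|<r\})$.

The kernel of $\mathcal R$ is the periodization of the Euclidean resolvent kernel $G_z$. Since $\im\sqrt z\ge k^{-\theta}/3$, the usual bound for Hankel functions gives
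\[
|G_z(y)|\le Ck^{(d-3)/2}|y|^{-(d-1)/2}e^{-k^{-\theta}|y|/3},\qquad|y|\ge1/k .
\]
The terms of the periodization that connect distinct lifts of poles therefore have a sum bounded by $Ck^{(d-3)/2+\theta(d+1)/2}$. Moreover $\|w\|^2_{L^2}\le Cr^{d-2}$, and the product of these two bounds is $Ck^{-\theta/2}$. Hence
\begin{equation}\label{Bdiag}
B=\bigoplus_{a\in A}\one_{|y|<r}B_0(z)\one_{|y|<r}+O(k^{-\theta/2})
\end{equation}
in operator norm. In particular $\|B\|\le C$, and
\begin{equation}\label{wR}
\|w\mathcal R\|^2=\|w\mathcal R\mathcal R^*w\|=(2L)^{-1}\|B-B^*\|\le C/L .
\end{equation}

The resolvent identity gives $(1-B_{b_a}(z)b_a)(1+B_0(z)b_a)=1$. By \eqref{BPST}, it follows that $\|g\|\le C\|(1+B_0(z)b_a)g\|$ on $L^2(\R^d)$. A dilation by $k$ and \eqref{Agmon} show that $\|\one_{|y|\ge r}B_0(z)\|\le C(kr)^{-1/4}$, which tends to zero. Also $\delta^2V=b_a+o(1)$ on the ball of radius $r$ about $a$. Together with \eqref{Bdiag}, these facts imply that, for large $k$,
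\begin{equation}\label{inv}
\|g\|\le C\|(1+B\delta^2V)g\|,\qquad g\in L^2(\{\delta<r\}).
\end{equation}

Let $F=(H-z)u-\one_{\delta\ge r}Vu$, so that $\|F\|\le CL$ and $u=\mathcal R(F-\one_{\delta<r}Vu)$. Then $(1+B\delta^2V)wu=w\mathcal RF$, and \eqref{wR}, \eqref{inv} yield $\|wu\|\le CL^{1/2}$. Where $\delta\ge r$ we simply use $\delta^{-1}\le L^{1/2}$.
\end{proof}

We now remove all dependence on the frequency, at the price of a weaker weight. From here on,
\[
\sigma=\frac1{40\,n(n+2)}.
\]

\begin{proposition}\label{prop:main}
Let $H$ be as in \eqref{H}. For $u\in\Dom H$, $\mu\in\R$ and $1\le j\le N$,
\[
\|\delta_j^{-1/2-\sigma}u\|\le C\|u\|_{H,\mu}.
\]
\end{proposition}

\begin{proof}
Since $W$ is bounded, we may discard it. Expanding in eigenfunctions of the other factors only shifts $\mu$. So we may assume that $H=-\Delta+V$ on $\T^d$, with $3\le d\le n$. Let $\theta,k$ be as in Lemma \ref{lem:return}, and let $\gamma=\theta/(5d+10)$, so that $\sigma\le\gamma/4$.

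Normalize $\|u\|_{H,\mu}=1$. The number $M=1+\|\delta^{-1/2-\sigma}u\|$ is finite by Hardy's inequality. It suffices to show that
\begin{equation}\label{goal}
\|\one_{\delta<r}u\|\le Cr^{(1+\gamma)/2}M,\qquad0<r\le r_0,
\end{equation}
with $C$ and $r_0$ independent of $u$ and $\mu$. Indeed, a dyadic sum then gives $M\le1+r_1^{-1}+Cr_1^{\gamma/4}M$ for $r_1\le r_0$, and the last term is absorbed when $r_1$ is small.

If $k\le1/r$, then \eqref{goal} follows from Lemma \ref{lem:return}. Suppose that $k>1/r$, and set
\[
e(\xi)=\big||\xi|^2-k^2\big|,\qquad Q=r^{-\gamma},\qquad J=Q^{d+1},\qquad\tau=JQ=r^{-\theta/5}\le k^{\theta/5}.
\]
We partition $\Z^d$ into four sets. Let $X_0=\{e\le r^{-1/2}\}$ and $X_3=\{e>k^{1-\theta/4}\}$. A point outside $X_0\cup X_3$ belongs to $X_2$ if $J|\eta\cdot\xi|\le e(\xi)$ for some $\eta\in\Z^d$ with $0<|\eta|\le Q$, and to $X_1$ otherwise.

\emph{The set $X_0$.} It is contained in $O(r^{-1/2})$ spheres. Fixing $d-2$ coordinates and using Lemma \ref{lem:circle} with $\varepsilon=1/4$, we get $\cN(X_0,1/r)\le Cr^{-d+5/4}$. Hence $\|\one_{\delta<r}P_{X_0}u\|\le Cr^{5/8}$.

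\emph{The set $X_3$.} For $\Lambda\ge k$, let $Y_\Lambda=\{e\le\Lambda\}$ and $R=(k^2+\Lambda)^{1/2}$. Then
\[
\cN(Y_\Lambda,s)\le C\min(s,R)^{d-1}\Lambda/R,\qquad s\ge1 .
\]
This is clear if $\Lambda\ge k^2/2$, since $Y_\Lambda$ lies in the ball of radius $R$. Otherwise one coordinate has size comparable to $k$, and it takes $O(\Lambda/k)$ values once the others are fixed. Lemma \ref{lem:count} and a dyadic sum, which converges because $d\ge3$, give
\begin{equation}\label{shell}
\|\one_{\delta<r}P_{Y_\Lambda}\|^2\le Cr\Lambda/R,\qquad\|\delta^{-1}P_{Y_\Lambda}\|^2\le C\Lambda .
\end{equation}
By the second bound and Lemma \ref{lem:return},
\[
\|P_{Y_\Lambda}(-\Delta-k^2)u\|\le1+\|P_{Y_\Lambda}Vu\|\le C\Lambda^{1/2}k^{(1-\theta)/2}.
\]
Thus the frequencies with $k^{1-\theta/4}<e\le k$ contribute at most $Cr^{1/2}k^{-\theta/4}$ to $\|\one_{\delta<r}u\|$. Those with $\Lambda/2<e\le\Lambda$, where $\Lambda=2^lk$, $l\ge1$, contribute at most $Cr^{1/2}k^{-\theta/2}(k/R)^{1/2}$. The sum over $l$ is at most $Cr^{1/2}k^{-\theta/2}\log k$. Hence $\|\one_{\delta<r}P_{X_3}u\|\le Cr^{1/2+\theta/4}$.

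\emph{The set $X_2$.} Here $e>r^{-1/2}\ge J$. Apply Lemma \ref{lem:mod}, with $K=1$ and $\alpha=\sigma$, to each of the $O(Q^d)$ vectors $\eta$; note that $H_\eta=-\Delta$. This gives $\|P_{X_2}u\|^2\le CQ^dJ^{-1}M^2=CQ^{-1}M^2$. Since $X_2\subset Y_k$, \eqref{shell} yields
\[
\|\one_{\delta<r}P_{X_2}u\|\le Cr^{(1+\gamma)/2}M .
\]

\emph{The set $X_1$.} We claim that
\begin{equation}\label{X1}
\cN(X_1,1/r)\le Cr^{1-d}/Q .
\end{equation}
By Lemma \ref{lem:count} this gives $\|\one_{\delta<r}P_{X_1}u\|\le Cr^{(1+\gamma)/2}$, which completes the proof of \eqref{goal}.

On $X_1$ we have $k/2\le|\xi|\le2k$. By symmetry it is enough to count points with $\xi_1\ge k/(2\sqrt d)$. Fix $\xi_3,\dots,\xi_d$, restrict $\xi_2$ to an interval of length $\tau$, and call the resulting subset $Y$. As $\tau=JQ\le1/r$, the claim follows if $|Y|\le CJ$.

For $\xi,\xi'\in Y$ we have $|\xi_1'^2-\xi_1^2|\le2k+4k\tau$. So $Y$ has diameter at most $C_1\tau$, with $C_1=C_1(d)\ge1$. If $\xi$, $\xi+a$, $\xi+b\in Y$, then $|\xi\cdot a|$ and $|\xi\cdot b|$ are at most $k^{1-\theta/4}+C\tau^2$. Therefore
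\[
|a_1b_2-a_2b_1|=\frac{|(\xi\cdot a)b_2-(\xi\cdot b)a_2|}{\xi_1}\le Ck^{-\theta/20}<1
\]
if $r_0$ is small. The left side is an integer, so $Y$ lies on a line.

Suppose $|Y|>C_1J+1$. The extreme points of $Y$ are $\xi$ and $\xi'=\xi+l\eta$, with $\eta\in\Z^d$ primitive and $l>C_1J$. Then $|\eta|\le C_1\tau/l\le Q$. By the definition of $X_1$,
\[
l\,|\eta\cdot\xi+\eta\cdot\xi'|=\big||\xi'|^2-|\xi|^2\big|\le e(\xi)+e(\xi')<J\big(|\eta\cdot\xi|+|\eta\cdot\xi'|\big).
\]
Since $l>J$, the numbers $\eta\cdot\xi$ and $\eta\cdot\xi'$ have opposite signs. Hence $|\eta\cdot\xi|\le l|\eta|^2\le C_1\tau Q$, and $e(\xi)<C_1\tau^2\le r^{-1/2}$ if $r_0$ is small. This contradicts $\xi\notin X_0$ and proves \eqref{X1}.
\end{proof}

\subsection{A bilinear estimate}
A subspace $E\subset\R^n$ is \emph{rational} if it is spanned by $E\cap\Z^n$. We write $\xi_E$ for the orthogonal projection of $\xi$ on $E$. For $\kappa\in E$, let $P^E_\kappa$ be the projector onto the frequencies with $\xi_E=\kappa$.

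We say that $\eta\in E\cap\Z^n$ is \emph{generic} in $E$ if, for each $1\le j\le N$ with $\eta^j=0$, all $\zeta\in E$ satisfy $\zeta^j=0$. Such vectors exist, because a lattice is not a finite union of sublattices of lower rank. For generic $\eta$, the operator $H_\eta$ commutes with $P^E_\kappa$, and
\begin{equation}\label{conj}
H_\eta(e^{\ii\zeta\cdot x}v)=e^{\ii\zeta\cdot x}\big(H_\eta+2\zeta\cdot\kappa+|\zeta|^2\big)v,\qquad\zeta\in E\cap\Z^n,\quad v\in H^1\cap\Ran P_\kappa^E .
\end{equation}

\begin{proposition}\label{prop:bil}
Let $E$ be rational, let $\eta$ be generic in $E$, and let $\kappa\in E$, $\zeta\in\Z^n\setminus E$ and $\varepsilon>0$. Put $P'=P^E_{\kappa+\zeta_E}$. There is $K$ such that
\[
|\langle u,e^{\ii\zeta\cdot x}v\rangle|\le\Big(\|\one_{|\zeta\cdot D|\le2K}P'u\|+\varepsilon\|u\|_{H,\mu}\Big)\|v\|_{H_\eta,\mu}
\]
for all $\mu\in\R$, $u\in\Dom H$ and $v\in\Dom H_\eta\cap\Ran P^E_\kappa$.
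\end{proposition}

\begin{proof}
Write $S=H_\eta$ and normalize $\|u\|_{H,\mu}=\|v\|_{S,\mu}=1$. The function $e^{\ii\zeta\cdot x}v$ belongs to $\Ran P'$, on which $\eta\cdot D$ is a fixed constant. For large $K_1$, let $u'=\one_{|S-\mu|<K_1}P'u$. Lemma \ref{lem:mod} and Proposition \ref{prop:main} give
\begin{equation}\label{uprime}
\|P'u-u'\|\le CK_1^{-\sigma/2},\qquad\|u'\|_{S,\mu}\le2K_1 .
\end{equation}

Take $K>|\zeta|^2$ and apply the same two results to the operator $S$ and the vector $\zeta$. If $\Pi$ is the projector onto $|S_\zeta-\mu|\ge\max(K,|\zeta\cdot D|)$, we obtain
\[
\|\Pi u'\|+\|\Pi v\|\le CK_1K^{-\sigma/2}.
\]
Multiplication by $e^{\ii\zeta\cdot x}$ permutes the product basis of $S_\zeta$. Let $(e,p)$ be the eigenvalues of $(S_\zeta-\mu,\zeta\cdot D)$ on a basis vector $\varphi$, and let $(e',p')$ be those on $e^{\ii\zeta\cdot x}\varphi$. Then
\[
p'=p+|\zeta|^2,\qquad e'-e=p+p' .
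\]
If $|p'|>2K$, then $|p|>K$ and $p,p'$ have the same sign. Thus $|e|+|e'|\ge|p|+|p'|$, and at least one of $\varphi$, $e^{\ii\zeta\cdot x}\varphi$ lies in $\Ran\Pi$. Expanding the inner product in this basis, we find
\[
|\langle u',e^{\ii\zeta\cdot x}v\rangle|\le\|\one_{|\zeta\cdot D|\le2K}u'\|+CK_1K^{-\sigma/2}.
\]
By \eqref{uprime} we may replace $u'$ by $P'u$ on both sides, with an error $CK_1^{-\sigma/2}$. Now choose first $K_1$ and then $K$ large.
\end{proof}

\section{Observability for the singular Schr\"odinger equation}\label{sec3}

\subsection{Observability in dimension at least three}
We need a uniqueness theorem for local solutions, without boundary conditions. The proof is that of \cite{IY,Ch}, with the kernel given by the explicit series of the flatness method \cite{MRR}.

\begin{lemma}\label{lem:uc}
Let $O\subset\R^n$, $n\ge2$, be open and connected, and let $q\in L^p_{\rm loc}(O)$ for all $p<\infty$. Suppose that $w\in L^2_{\rm loc}((0,T)\times O)$ solves $\ii\partial_tw-\Delta w+qw=0$. If $w$ vanishes on $(0,T)\times\omega$ for a nonempty open set $\omega\subset O$, then $w=0$.
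\end{lemma}

\begin{proof}
Let $\psi\in C_c^\infty(0,T)$ be of Gevrey order $3/2$, and set
\[
\mathcal K(s,t)=\sum_{l\ge0}\ii^l\psi^{(l)}(t)\frac{s^{2l}}{(2l)!},\qquad Z(s,x)=\int_0^T\mathcal K(s,t)w(t,x)\,dt .
\]
The series converges locally uniformly with all derivatives, and $\partial_s^2\mathcal K=\ii\partial_t\mathcal K$. Hence $\Delta_{s,x}Z=qZ$ in $\R\times O$. By repeated use of elliptic regularity, $Z\in W^{2,p}_{\rm loc}$ for all $p<\infty$. Since $Z=0$ on $\R\times\omega$ and $q\in L^{(n+1)/2}_{\rm loc}(\R\times O)$, the theorem of Jerison and Kenig \cite{JK} gives $Z=0$. At $s=0$ this says $\int\psi w\,dt=0$, and such functions $\psi$ are dense among test functions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:torus}]
Suppose that \eqref{obs} fails. Then there are solutions $u_m(t)=e^{\ii tH}u_m(0)$, with $u_m(0)\in\Dom H$, such that
\begin{equation}\label{contra}
\|u_m(t)\|=1,\qquad\|u_m\|_{L^2((0,T)\times\omega)}\to0 .
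\end{equation}

\emph{Step 1: comparison solutions.} Call a rational subspace $E$ \emph{charged} if $\limsup_m\|P^E_\kappa u_m(t_0)\|>0$ for some $\kappa\in E$ and $t_0\in(0,T)$. The subspace $\{0\}$ is charged. Choose a charged $E$ of maximal dimension, with corresponding $\kappa$ and $t_0$. After passing to a subsequence, $\|P_\kappa^Eu_m(t_0)\|^2\ge c_0>0$. Subspaces of larger dimension remain uncharged. Let $\eta$ be generic in $E$, and put
\[
v_m(t)=e^{\ii(t-t_0)H_\eta}P^E_\kappa u_m(t_0),\qquad U=W+\sum_{1\le j\le N,\ \eta^j\ne0}V_j .
\]
The products $u_m\overline{v_m}$ are bounded in $L^1((0,T)\times\T^n)$. Along a subsequence they converge weakly-$*$ to a measure $w$. By \eqref{contra}, $w=0$ on $(0,T)\times\omega$. Let
\[
f_{m,\zeta}(t)=\langle u_m(t),e^{\ii\zeta\cdot x}v_m(t)\rangle
\]
denote the Fourier coefficients of these products.

\emph{Step 2: time-integrated estimates.} For $\psi\in C_c^\infty(\R)$ and $u(t)=e^{\ii tS}u(0)$, let $u^\mu=\int\psi(t)e^{-\ii t\mu}u(t)\,dt$. Then $(S-\mu)u^\mu=\ii\int\psi'(t)e^{-\ii t\mu}u(t)\,dt$, so Plancherel's theorem gives
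\begin{equation}\label{planch}
\int_\R\|u^\mu\|_{S,\mu}^2\,d\mu\le C_\psi\|u(0)\|^2 .
\end{equation}
Together with Proposition \ref{prop:main}, this shows that $\delta_j^{-1/2-\sigma}u_m$ is bounded in $L^2((0,T)\times\T^n)$. By \eqref{plane}, the same is true of $\delta_j^{\sigma/2-3/2}v_m$ when $\eta^j\ne0$. Therefore
\begin{equation}\label{ui}
\int_0^T\!\!\int_{\T^n}\delta_j^{-2-\sigma/2}|u_m||v_m|\,dx\,dt\le C\qquad\text{if }\eta^j\ne0 .
\end{equation}

Now let $\zeta\in\Z^n\setminus E$ and $\psi\in C_c^\infty(0,T)$. Choose $\widetilde\psi\in C_c^\infty(\R)$ equal to $1$ on $(0,T)$, and apply Proposition \ref{prop:bil} to the time Fourier transforms of $\psi u_m$ and $\widetilde\psi v_m$. By \eqref{planch}, for each $\varepsilon>0$ there is $K$ with
\[
\Big|\int\psi f_{m,\zeta}\,dt\Big|\le C_\psi\Big(\big\|\one_{|\zeta\cdot D|\le2K}P^E_{\kappa+\zeta_E}u_m\big\|_{L^2((0,T)\times\T^n)}+\varepsilon\Big).
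\]
The projector on the right is a finite sum of projectors $P^{E'}_{\kappa'}$, where $E'=E+\R\zeta$ is not charged. By dominated convergence, the norm tends to zero. Hence the Fourier coefficients of $w$ vanish outside $E$.

The functions $e^{\ii\zeta\cdot x}v_m(t)$, $\zeta\in E\cap\Z^n$, are mutually orthogonal. Bessel's inequality gives $\sum_{\zeta\in E\cap\Z^n}|f_{m,\zeta}(t)|^2\le1$. We conclude that $w\in L^2((0,T)\times\T^n)$, and that $w$ is invariant under the subtorus $\mathbb G=E^\perp/(E^\perp\cap2\pi\Z^n)$.

\emph{Step 3: the limit equation.} Both $u_m$ and $v_m$ belong to $C(\R;H^1)\cap C^1(\R;H^{-1})$. By \eqref{conj}, for $\zeta\in E\cap\Z^n$,
\begin{equation}\label{ode}
-\ii f_{m,\zeta}'=\big(2\zeta\cdot\kappa+|\zeta|^2\big)f_{m,\zeta}+\int_{\T^n}Uu_m\overline{v_m}\,e^{-\ii\zeta\cdot x}\,dx .
\end{equation}
By \eqref{ui}, for each $V_j$ occurring in $U$, the $L^1$ norm of $V_ju_m\overline{v_m}$ on $(0,T)\times\{\delta_j<r\}$ is at most $Cr^{\sigma/2}$. This has two consequences.

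First, taking $\zeta=0$ in \eqref{ode}, we get
\[
|f_{m,0}(t)-f_{m,0}(t_0)|\le C\big(r^{-2}|t-t_0|+r^{\sigma/2}\big),\qquad0<r\le1 .
\]
Since $f_{m,0}(t_0)\ge c_0$, we have $\operatorname{Re}f_{m,0}\ge c_0/2$ on a fixed neighborhood of $t_0$. Thus $w\ne0$.

Second, $V_j$ is continuous away from its poles, and the bound \eqref{ui} passes to $|w|$. So $Uw\in L^1$ and $Uu_m\overline{v_m}\to Uw$ as distributions. Let $U_E(x)=\int_{\mathbb G}U(x+y)\,dy$, with the normalized Haar measure. Since $w$ is $\mathbb G$-invariant, $U_Ew$ has the same Fourier coefficients as $Uw$ on $E$, and none outside $E$. Passing to the limit in \eqref{ode}, we find that $\widetilde w=e^{\ii\kappa\cdot x}w$ solves
\begin{equation}\label{limit}
\ii\partial_t\widetilde w-\Delta\widetilde w+(U_E-|\kappa|^2)\widetilde w=0\qquad\text{in }(0,T)\times\R^n .
\end{equation}

\emph{Step 4: uniqueness.} The average of $V_j$ over $\mathbb G$ is its average over the projection $\mathbb G_j$ of $\mathbb G$ to $\T^{d_j}$, which is a subtorus. There are three cases.
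\begin{itemize}
\item If $\dim\mathbb G_j\ge3$, the average is bounded.
\item If $\dim\mathbb G_j=2$, it is bounded by $C(1+|\log\dist(x^j,A_j+\mathbb G_j)|)$. Since $d_j\ge3$, this function is in $L^p$ for all $p<\infty$.
\item If $\dim\mathbb G_j\le1$, it is locally bounded outside $\{x^j\in A_j+\mathbb G_j\}$, a set of codimension at least $d_j-1\ge2$.
\end{itemize}
Hence $U_E\in L^p_{\rm loc}(O)$ for all $p<\infty$, where $\R^n\setminus O$ is a locally finite union of affine subspaces of codimension at least two. The set $O$ is open, connected and of full measure. Lemma \ref{lem:uc} applied to \eqref{limit} gives $w=0$, contradicting Step 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:box}]
Rotations and dilations preserve $\lambda$ and only rescale time. We may thus assume that the sides of $\Omega$ are parallel to the axes, with lengths $\pi/m_1,\dots,\pi/m_n$ for positive integers $m_i$. The reflections in the faces generate a finite group of isometries of $\T^n$ with fundamental domain $\Omega$.

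Extend $-\lambda/|x|^2$ evenly to a function $V$ on $\T^n$. It is continuous away from the images of the origin, and equals $-\lambda/|x-a|^2$ near each image $a$. This is also true if $0\in\partial\Omega$, because reflections in faces through the origin preserve $|x|$. So $V$ is admissible. Odd extension maps $H^1_0(\Omega)$ onto the odd functions in $H^1(\T^n)$, and it maps solutions of \eqref{eq} to solutions on the torus. The result follows from Theorem \ref{thm:torus}.
\end{proof}

\subsection{Failure of observability in dimension two}
In the plane, the average of $|x|^{-2}$ in $x_2$ behaves like $1/|x_1|$. It is not integrable, and it acts as a wall for waves bouncing in the $x_2$ direction. To prove this we use spectral averaging, an idea from the theory of random operators \cite{SW,CH}.

\begin{proof}[Proof of Theorem \ref{thm:plane}]
Write $\beta=-\lambda$ and $S_\beta=-\Delta+\beta|x|^{-2}$.

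\emph{Step 1: averaging over $\beta$.} For every compact interval $I\subset(0,\infty)$, every $\mu\in\R$ and every $g\in L^2(\Omega)$,
\begin{equation}\label{avg}
\int_I\|(S_\beta-\mu-\ii)^{-1}g\|^2\,d\beta\le C_I\big\||x|g\big\|^2 .
\end{equation}
Indeed, $S_\beta$ is defined by a holomorphic family of sectorial forms for $\operatorname{Re}\beta>0$. For $\im\beta\le0$, put $u=(S_\beta-\mu-\ii)^{-1}g$. The function
\[
h(\beta)=\im\langle u,g\rangle=\|u\|^2+|\im\beta|\,\big\||x|^{-1}u\big\|^2
\]
is nonnegative and harmonic in the open fourth quadrant, and continuous up to $(0,\infty)$. The Poisson formula gives $\int_Ih\,d\beta\le C_Ih(1-\ii)$. At $\beta=1-\ii$ we have $h\le\||x|^{-1}u\|\,\||x|g\|\le h^{1/2}\||x|g\|$. This proves \eqref{avg}.

Let $\ell=b_2-a_2$, and set
\[
e_k(x_2)=\sqrt{\frac2\ell}\,\sin\frac{\pi k(x_2-a_2)}\ell,\qquad\mu_k=\frac{\pi^2k^2}{\ell^2},\qquad q(x_1)=\frac1\ell\int_{a_2}^{b_2}\frac{dx_2}{|x|^2}\quad(x_1>0).
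\]
The function $x_1q(x_1)=\ell^{-1}\big(\pi-\arctan(x_1/b_2)-\arctan(x_1/|a_2|)\big)$ is analytic and positive at $0$. For small $\varepsilon$, the function $g_{\varepsilon,k}=\one_{x_1>\varepsilon}|x|^{-2}e_k$ therefore satisfies $\||x|g_{\varepsilon,k}\|^2\le C|\log\varepsilon|$. Let $\varepsilon$ run through a sequence tending to zero. By \eqref{avg} and Fatou's lemma, for almost every $\beta>0$,
\begin{equation}\label{fatou}
\liminf_{\varepsilon\to0}\ \frac1{|\log\varepsilon|}\liminf_{k\to\infty}\|(S_\beta-\mu_k-\ii)^{-1}g_{\varepsilon,k}\|^2<\infty .
\end{equation}
Fix such a $\beta$, and suppose that \eqref{obs} holds for some $T$.

\emph{Step 2: a one-dimensional problem.} Let $(\nu,\phi)$ be the first Dirichlet eigenpair of $-d^2/dx_1^2+\beta q$ on $(0,b_1)$, with $\phi$ real. The origin is a regular singular point with exponents $0$ and $1$, so $\phi(x_1)\sim\phi'(0)x_1$ with $\phi'(0)\ne0$. Consider
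\begin{equation}\label{1d}
-w''+(\beta q-\nu)w=\phi\quad\text{on }(0,b_1),\qquad w(b_1)=0 .
\end{equation}
The solutions form a line $w_0+\mathbb C\phi$. By the Frobenius method and variation of constants, $w_0(0+)$ exists and $w_0'=O(|\log x_1|)$ near $0$. Green's formula gives $\|\phi\|^2=-\phi'(0)w_0(0+)$, so $w_0(0+)\ne0$. Since $q\phi$ is integrable, we obtain
\begin{equation}\label{logw}
\Big|\int_\varepsilon^{b_1}qw\,dx_1\Big|\ge c\,|\log\varepsilon|\qquad\text{for small }\varepsilon,
\end{equation}
uniformly over any $L^2$-bounded set of solutions of \eqref{1d}.

\emph{Step 3: the contradiction.} Since $\|e^{\ii tS_\beta}v-e^{\ii t\mu}v\|\le|t|\,\|(S_\beta-\mu)v\|$, observability implies
\[
\|v\|\le C\big(\|(S_\beta-\mu)v\|+\|\one_\omega v\|\big),\qquad v\in\Dom S_\beta,\quad\mu\in\R .
\]
Extend $\phi$ by zero to $x_1<0$. By duality, there are $u_k\in\Dom S_\beta$ and $h_k\in L^2(\omega)$ with
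\begin{equation}\label{uk}
(S_\beta-\mu_k-\nu)u_k=\phi e_k+\one_\omega h_k,\qquad\|u_k\|+\|h_k\|\le C .
\end{equation}
Test \eqref{uk} against $\psi(x_1)e_{k+l}(x_2)$, where $\psi$ is smooth, is supported in $x_1>0$, and satisfies $\psi(b_1)=0$. For fixed $l\ne0$ we have $|\mu_{k+l}-\mu_k|\to\infty$, and all other terms are bounded. Hence $\langle u_k,\psi e_{k+l}\rangle\to0$.

Now $2\cos(\pi l(x_2-a_2)/\ell)\,e_k=e_{k+l}+e_{k-l}$. It follows that every weak limit point of $u_ke_k$ in $L^2(\Omega\cap\{x_1>0\})$ is independent of $x_2$; write it as $w(x_1)/\ell$. The test with $l=0$ shows that $w$ solves \eqref{1d}, and $\|w\|\le C$. Along the corresponding subsequence, $\langle u_k,g_{\varepsilon,k}\rangle\to\int_\varepsilon^{b_1}qw\,dx_1$. On the other hand, by \eqref{uk},
\[
|\langle u_k,g_{\varepsilon,k}\rangle|\le\|(S_\beta-\mu_k+\ii)u_k\|\,\|(S_\beta-\mu_k-\ii)^{-1}g_{\varepsilon,k}\|\le C\|(S_\beta-\mu_k-\ii)^{-1}g_{\varepsilon,k}\|.
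\]
By \eqref{logw}, the inner lower limit in \eqref{fatou} is at least $c|\log\varepsilon|^2$. This contradicts \eqref{fatou}.
\end{proof}

\subsection{Exact controllability}
In the rest of this section, $H$ is either the Dirichlet operator of Theorem \ref{thm:box} on the box $\Omega$, or an operator \eqref{H} on $\Omega=\T^n$. The set $\omega\subset\Omega$ is nonempty and open, and $T>0$ is arbitrary.

\begin{theorem}\label{thm:control}
For all $u_0,u_d\in L^2(\Omega)$ there is $h\in L^2((0,T)\times\omega)$, with $\|h\|\le C(\|u_0\|+\|u_d\|)$, such that the solution of
\[
\ii\partial_tu+Hu=\one_\omega h,\qquad u(0)=u_0,
\]
satisfies $u(T)=u_d$.
\end{theorem}

\begin{proof}
We use the Hilbert uniqueness method \cite{Li}. By \eqref{obs}, the operator $\mathcal G=\int_0^Te^{-\ii tH}\one_\omega e^{\ii tH}dt$ has a bounded inverse. By Duhamel's formula, the control $h(t)=\ii\one_\omega e^{\ii tH}\mathcal G^{-1}(e^{-\ii TH}u_d-u_0)$ has the required property.
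\end{proof}

\subsection{Lipschitz stability for an inverse source problem}
For these operators, the uniqueness result of \cite{Ch} becomes a two-sided estimate.

\begin{theorem}\label{thm:source}
Let $\rho\in C^1[0,T]$ with $\rho(0)\ne0$. For $f\in L^2(\Omega)$, let $u$ be the mild solution of $\ii\partial_tu+Hu=\rho(t)f$ with $u(0)=0$. Then, with $C$ independent of $f$,
\[
C^{-1}\|f\|_{L^2(\Omega)}\le\|\partial_tu\|_{L^2((0,T)\times\omega)}\le C\|f\|_{L^2(\Omega)} .
\]
\end{theorem}

\begin{proof}
We use the Volterra reduction of \cite{IY,Ch}. With $z(t)=-\ii e^{\ii tH}f$ we have $u(t)=\int_0^t\rho(t-s)z(s)\,ds$, so that
\[
\partial_tu(t)=\rho(0)z(t)+\int_0^t\rho'(t-s)z(s)\,ds .
\]
Since $\rho(0)\ne0$, the right side defines an isomorphism of $L^2(0,T;L^2(\omega))$ acting on $z$. By \eqref{obs} and conservation of mass, the norm of $z$ in this space is equivalent to $\|f\|$.
\end{proof}

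\section{Conclusion}
In commensurable boxes and on the standard torus of dimension at least three, subcritical inverse square poles do not impose any geometric condition on the control region. In the plane, for almost every repulsive strength, a single pole does impose one. The difference appears in the averaged potentials: their singularities along hypersurfaces are at most logarithmic in the first case, and are not integrable in the second.

Several questions are not settled here. Lemma \ref{lem:slab} uses the arithmetic of the lattice, so boxes with incommensurable sides are not covered. Neither is the critical value $\lambda=\lambda_\star$. We do not know whether the exceptional null set in Theorem \ref{thm:plane} is empty. Finally, the singular terms in \eqref{H} depend on disjoint groups of variables. It would be interesting to allow overlapping groups, as in the many-body potentials proposed in \cite{Ch}.

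\end{document}
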